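# A sharp Bernstein–von Mises theorem for the stationary points of a regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peaks, troughs and saddle points of a noisy function are often of more interest than the function itself. Li, Liu, Yu and Vannucci (2024) studied a Gaussian process posterior in which one location parameter indexes all local extrema. They approximated its distribution function by a normal mixture, in one dimension and under heavy deterministic smoothing. In this article, we prove a normal mixture approximation in total variation, in every dimension $d$. For Matérn priors with effective bandwidth $h\to0$, it holds for twice continuously differentiable functions with nondegenerate stationary points whenever $nh^{d+4}\to\infty$, even if $h$ depends on the data. We show that this threshold is sharp and that marginal likelihood tuning meets it. We also find the limits at and below the threshold, and at degenerate stationary points. Suitable bandwidths give the minimax rate with no logarithmic loss, or confidence ellipsoids with asymptotically exact simultaneous coverage. A version for general smooth kernels extends and corrects the earlier theorem.

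**Keywords:** Stationary points, Gaussian process, Bernstein–von Mises theorem, empirical Bayes, equivalent kernel

## 1 Introduction

Many regression problems ask where a function turns. Examples are the latency of a peak in a brain signal and the optimum of a response surface. The number of such points is usually unknown, so it has to be inferred together with their locations.

The case of a single extremum is well understood. For a strongly convex $\beta$-Hölder function of $d$ variables, the minimax rate for the minimizer is $n^{-(\beta-1)/(2\beta+d)}$ (Tsybakov, 1990; Akhavan et al., 2022, Theorem 9). Yoo and Ghosal (2019) obtained this rate up to a logarithmic factor with spline priors, along with inflated credible sets. For several extrema of a univariate function, Davies and Kovac (2001) gave point estimates and Schwartzman et al. (2011) gave tests. Price et al. (2025) developed joint inference, including a Bernstein–von Mises (BvM) theorem, when the number of extrema is specified in advance.

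Yu et al. (2023) avoided specifying this number. They conditioned a Gaussian process (GP) on $f'(t)=0$ at one unknown location $t$, and read all stationary points from the multi-modal posterior of $t$. Li et al. (2024) called this the *encompassing* approach, and their Theorem 2 is the closest result to ours. It approximates the posterior distribution function pointwise by that of a normal mixture. It requires $d=1$, a $C^8$ kernel and a deterministic regularization parameter $\lambda\gg n^{-1/4}$. In their examples, the resulting bound on the location error is slower than $n^{-1/16}$. Their numerical work tunes $\lambda$ by empirical Bayes, which the theorem does not cover. They list higher dimensions, degenerate extrema and optimal rates as open problems.

In this article, we address these questions. Our main result, Theorem 2, is a BvM theorem in total variation for Matérn priors in any dimension. It identifies the exact amount of smoothing needed, and it covers the empirical Bayes choice of $\lambda$. Theorem 3 gives the limits when there is less smoothing or the Hessian degenerates. Theorem 4 gives the minimax rate and exact coverage. Theorem 5 treats the kernels and the range of $\lambda$ of Li et al. (2024), and shows that their statement needs two corrections.

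The proofs rest on a finite-sample inequality that uses posterior variances of only the first two derivatives. To apply it, we adapt several known tools:

- the equivalent kernel (Silverman, 1984), with a perturbation argument in the spirit of Nychka (1995);
- sampling inequalities (Narcowich et al., 2005);
- the sign analysis of the marginal likelihood score in Szabó et al. (2013).

Related bounds for derivatives of kernel ridge estimators appear in Liu and Li (2022) and Hou and Li (2026). The scale $n^{-1/(d+4)}$ is known to govern spurious modes of kernel density estimators (Mammen et al., 1992; Konakov and Mammen, 1997). We show that it also decides whether the BvM theorem holds.

**Organization.** Section 2 describes the model, the prior and the posterior. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the supplementary material that follows the references.

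## 2 Methods

### 2.1 Regression model

We observe
$$y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with law $P$ on $\mathcal X=[0,1]^d$, and $P_n$ is their empirical measure. The errors are i.i.d. $N(0,\sigma^2)$ and independent of $X=(X_1,\dots,X_n)$. The location $t$ has a continuous prior density $\pi$ on $\mathcal X$, with support $T$.

**Assumption A1.** $f_0$ is the restriction of a compactly supported $C^2$ function on $\mathbb R^d$.

**Assumption A2.** The zeros of $\nabla f_0$ in $T$ are $t_1,\dots,t_M$, with $1\le M<\infty$. They lie in $(0,1)^d$, and $\pi(t_m)>0$.

**Assumption A3.** Each Hessian $H_m=\nabla^2f_0(t_m)$ is nonsingular.

We write $f_0\in C^\beta$ if the extension in A1 can be taken $\beta$-Hölder. Let $B(t,r)$ denote a closed ball, and fix disjoint closed balls $U_m\subset T\cap(0,1)^d$ centered at the $t_m$. The density of $N(0,A)$ is $\phi(\cdot\,;A)$. The symbols $\to_p$, $O_p$ and $o_p$ refer to the true distribution of the data.

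### 2.2 Gradient-constrained prior

Let $K$ be a $C^4$ covariance kernel such that $\Gamma(t)=\nabla_x\nabla_{x'}^TK(x,x')|_{x=x'=t}$ is positive definite on $\mathcal X$. The *unconstrained* prior on $f$ is $\mathrm{GP}(0,\sigma^2(n\lambda)^{-1}K)$. As in Yu et al. (2023), the encompassing prior draws $t\sim\pi$ and then conditions this process on $\nabla f(t)=0$. We write $\Pi_n$ for the resulting posterior law of $t$.

### 2.3 Closed-form posterior distribution

Let $\hat f$ be the unconstrained posterior mean, and let $V(t)$ be the unconstrained posterior covariance matrix of $\nabla f(t)$. Put $\pi_K=\pi\sqrt{\det\Gamma}$. When $\Gamma$ is constant, we drop this factor and take $\pi_K=\pi$.

**Proposition 1.** *The density of $\Pi_n$ is proportional to*
$$q(t)=\pi_K(t)\,\phi\big(\nabla\hat f(t);V(t)\big).$$

For $d=1$ this is Proposition 1 of Li et al. (2024). It is an instance of the Savage–Dickey ratio (Dickey, 1971).

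Let $\hat t_1,\dots,\hat t_{\hat M}$ be the stationary points of $\hat f$ in $T$, and let $\hat H_m=\nabla^2\hat f(\hat t_m)$. Linearizing $\nabla\hat f$ suggests the mixture
$$\hat G_n=\frac{\sum_m\hat w_m\,N(\hat t_m,\hat\Sigma_m)}{\sum_m\hat w_m},\qquad \hat w_m=\frac{\pi_K(\hat t_m)}{|\det\hat H_m|},\qquad \hat\Sigma_m=\hat H_m^{-1}V(\hat t_m)\hat H_m^{-1}.$$
It can be computed from the data. If these expressions are undefined, $\hat G_n$ is arbitrary.

## 3 Theoretical results

### 3.1 Analysis of the unconstrained posterior

Let $\mathbb H$ be the reproducing kernel Hilbert space of $K$. Give it the second inner product
$$\langle v,w\rangle_n=P_n(vw)+\lambda\langle v,w\rangle_{\mathbb H}.$$
For a multi-index $k$ with $|k|\le2$, define $r_{k,t}\in\mathbb H$ by $\langle r_{k,t},v\rangle_n=\partial^kv(t)$. By the Woodbury identity, the usual GP formulas read
$$\partial^k\hat f(t)=\frac1n\sum_iy_ir_{k,t}(X_i),\qquad \mathrm{Cov}\{\partial^kf(t),\partial^{k'}f(t')\mid X,y\}=\frac{\sigma^2}n\langle r_{k,t},r_{k',t'}\rangle_n.\tag{1}$$
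Hence a linear combination $L$ of these functionals has posterior standard deviation
$$\mathrm{sd}(Lf\mid X,y)=\sigma n^{-1/2}\sup_{v\ne0}|Lv|/\|v\|_n.\tag{2}$$
See Kanagawa et al. (2018) for identities of this type.

Write $\hat f=\bar f+\zeta$, where $\bar f=E(\hat f\mid X)$. Given $X$, the derivatives of $\zeta$ are centered Gaussian with covariances $\sigma^2n^{-1}P_n(r_{k,t}r_{k',t'})$. In particular $\mathrm{Var}\{\nabla\zeta(t)\mid X\}\preceq V(t)$. Convolving two normal densities then gives
$$E\{q(t)\mid X\}\le2^{d/2}\pi_K(t)\,\phi\big(\nabla\bar f(t);2V(t)\big).\tag{3}$$

Our sharp results concern Matérn kernels.

**Assumption B.** For some $\alpha>2+d/2$,
$$K(x,x')=(2\pi)^{-d}\int e^{i\xi\cdot(x-x')}(1+|\xi|^2)^{-\alpha}\,d\xi.$$
The law $P$ has a continuous positive density $p$ on $\mathcal X$. If $d\ge3$, then $T\subset(0,1)^d$.

Here $\mathbb H=H^\alpha(\mathbb R^d)$, and the Matérn-5/2 kernel is included. Define
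$$h=\lambda^{1/(2\alpha)},\qquad s_h=(nh^{d+2})^{-1/2},\qquad \kappa_h=s_h/h=(nh^{d+4})^{-1/2}.$$
The limiting covariances are described by
$$\nu(t)=\frac{\sigma^2}{(2\pi)^d}\int\frac{\xi_1^2\,d\xi}{p(t)+|\xi|^{2\alpha}},\qquad W_{t,t'}(z)=\frac{\sigma^2}{(2\pi)^d}\int\frac{p(t)\,\xi\xi^T\cos(\xi\cdot z)\,d\xi}{(p(t)+|\xi|^{2\alpha})(p(t')+|\xi|^{2\alpha})}.$$
Put $\nu_m=\nu(t_m)$ and
$$\theta=1-\frac{d+2}{2\alpha}\in(0,1).$$
By scaling, $\nu(t)$ is proportional to $p(t)^{-\theta}$. Differentiating with respect to $p(t)$ shows that $W_{t,t}(0)=\theta\nu(t)I$.

Partition $\mathcal X$ into cubic *cells* of side $\ell=1/\lceil n^{1/(d+1)}\rceil$. Let $A_n$ be the event that $|P_n(D)/P(D)-1|\le1/\log n$ for every cell $D$. Each cell has expected count of order $n^{1/(d+1)}$, so Bernstein's inequality gives $\Pr(A_n)\to1$.

Let $I_n=[n^{-1/(d+2)},\bar h_n]$, where $\bar h_n\to0$ is arbitrary. The next three lemmas assume B. They hold on $A_n$ for large $n$, uniformly in $h\in I_n$, with deterministic constants and $o(1)$ terms.

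**Lemma 1.** *Fix $0<\gamma<\min(1,\alpha-2-d/2)$. For $v\in\mathbb H$, $|k|\le2$ and $t,t'\in\mathcal X$,*
$$|\partial^kv(t)|\lesssim h^{-|k|-d/2}\|v\|_n,\qquad |\partial^kv(t)-\partial^kv(t')|\lesssim h^{-|k|-d/2}(|t-t'|/h)^\gamma\|v\|_n.$$
*The eigenvalues of $V(t)$ are of exact order $s_h^2$. Second derivatives of $f$ have posterior standard deviation $O(\kappa_h)$.*

**Lemma 2.** *The following hold uniformly for $t,t'$ in a compact subset of $(0,1)^d$.*

*(i) We have $s_h^{-2}V(t)\to\nu(t)I$, $\ \mathrm{Var}\{\zeta(t)\mid X\}\asymp(nh^d)^{-1}$, and*
$$s_h^{-2}\,\mathrm{Cov}\{\nabla\zeta(t),\nabla\zeta(t')\mid X\}=W_{t,t'}\big((t-t')/h\big)+o(1).$$

*(ii) Under A1, there is a function $a_h=o(h^2)$ such that*
$$|\partial^k(\bar f-f_0)(t)|\lesssim a_hh^{-|k|},\qquad |k|\le2.$$
*If $f_0\in C^\beta$ with $2<\beta\le\alpha$, one may take $a_h=h^\beta$. In addition, $\sup_T|\nabla(\bar f-f_0)|\to0$.*

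**Lemma 3.** *For $t_0\in\mathcal X$ and $h_1\in I_n$, with $t$ ranging over $\mathcal X$,*
$$E\Big[\sup_{h_1\le h\le\bar h_n}\Big\{\sup_t\frac{|\nabla\zeta(t)|}{h+|t-t_0|}+\sup_{|t-t_0|\le h}\|\nabla^2\zeta(t)\|\Big\}\,\Big|\,X\Big]\lesssim\kappa_{h_1}.$$

The weight in Lemma 3 removes the logarithm that a supremum norm bound would cost. This is needed to reach the exact threshold.

### 3.2 A finite-sample approximation

The next result is deterministic and does not use Assumption B.

**Theorem 1.** *Let $0<c\le1\le R$, $\ 0<\underline s\le\bar s$ and $\chi=\bar s/\underline s$. Suppose that $1\le\hat M<\infty$ and that the balls $B_m=B(\hat t_m,R\bar s)$ are disjoint subsets of $T$. Suppose also that, for all $t\in T$ and all $m$,*
$$\underline s^2I\preceq V(t)\preceq\bar s^2I,\qquad |\nabla\hat f(t)|\ge c\min_j|t-\hat t_j|,$$
$$\|\hat H_m\|\le1/c,\qquad \pi_K(t)\le1/c,\qquad \pi_K(\hat t_m)\ge c.$$
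*Let $\rho$ bound the unconstrained posterior standard deviation of $z^T\nabla^2f(t)z'$ for unit vectors $z,z'$ and $t\in\bigcup B_m$. Let $\omega(F)$ be the supremum of $\|F(t)-F(t')\|$ over $t,t'$ in a common $B_m$ with $|t-t'|\le\bar s$. If*
$$\eta:=\chi\{\rho+\omega(\nabla^2\hat f)\}\le c/(4R),$$
*then*
$$\|\Pi_n-\hat G_n\|_{TV}\le C\{\eta+\omega(\pi_K)+\chi^de^{-c^2R^2/4}\}.$$
*The constant $C$ depends only on $c$ and $d$, and in particular not on $\hat M$.*

### 3.3 Multi-modal limiting distribution

In the main theorem, $\Pi_n$ and $\hat G_n$ are computed with possibly data-dependent values $\lambda=\hat h^{2\alpha}$ and $\hat\sigma$.

**Theorem 2.** *Suppose that A1–A3 and B hold.*

*(i) Assume that*
$$\hat\sigma\to_p\sigma,\qquad \hat h\to_p0,\qquad n\hat h^{d+4}\to_p\infty.\tag{4}$$
*Then $\Pr(\hat M=M)\to1$ and, after relabeling, $\hat t_m\to_pt_m$ and $\hat H_m\to_pH_m$. Moreover $\|\Pi_n-\hat G_n\|_{TV}\to_p0$, and*
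$$\Big\|\Pi_n-\sum_{m=1}^M\pi_m\,N\Big(\hat t_m,\frac{\nu_mH_m^{-2}}{n\hat h^{d+2}}\Big)\Big\|_{TV}\to_p0,\qquad \pi_m=\frac{\pi(t_m)/|\det H_m|}{\sum_j\pi(t_j)/|\det H_j|}.\tag{5}$$

*(ii) Condition (4) holds if $(\hat h,\hat\sigma)$ maximizes the unconstrained marginal likelihood over $n^{-1/(d+2)}\le h\le1$ and $\sigma>0$.*

*(iii) Suppose that (4) holds with a deterministic $\hat h=h$, that $\pi$ is Lipschitz, and that $f_0\in C^\beta$ with $2<\beta\le\alpha$. Then*
$$\|\Pi_n-\hat G_n\|_{TV}=O_p(\kappa_h+h^{\beta-2}).$$

*(iv) Let $\sigma$ be known, and let $h\to0$ be deterministic with $nh^{d+2}\to\infty$ but $nh^{d+4}\not\to\infty$. Then, for every $m$, the total variation distance from $\Pi_n(\cdot\mid U_m)$ to the set of all normal laws does not tend to zero in probability.*

**Remark 1.** The condition $nh^{d+2}\to\infty$ in (iv) says only that the posterior variance of the gradient vanishes. Among such bandwidths $h\to0$, the BvM theorem holds if and only if $nh^{d+4}\to\infty$. For $d=1$, the weights $\pi_m$ are those found by Li et al. (2024). Since $\hat H_m\to_pH_m$, maxima, minima and saddle points are classified consistently.

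We next describe the posterior outside the scope of Theorem 2(i), allowing degenerate stationary points.

**Assumption A3′.** As $x\to0$, $\nabla f_0(t_m+x)=Q_m(x)+o(|x|^{J_m})$. Here $Q_m$ is a homogeneous polynomial map of degree $J_m\ge1$ that vanishes only at $0$.

Assumption A3 is the case $J_m=1$, $Q_m(x)=H_mx$. Let $J=\max_mJ_m$ and $\mathcal M=\{m:J_m=J\}$, and define
$$q_{n,m}(u)=s_h^d\,(q\mathbf 1_{U_m})(t_m+s_h^{1/J_m}u).$$
Given $t\in U_m$, the posterior density of $u$ is proportional to $q_{n,m}$. The masses $\Pi_n(U_m)$ are proportional to $s_h^{d/J_m}\|q_{n,m}\|_1$. Let $Z_1,\dots,Z_M$ be independent, continuous, centered stationary Gaussian vector fields with covariance functions $W_{t_m,t_m}$.

**Theorem 3.** *Suppose that A1, A2, A3′ and B hold and that $\sigma$ is known. Let $h\to0$ be deterministic, with*
$$s_h\to0,\qquad a_h/h=o(s_h),\qquad s_h^{1/J}/h\to\tau\in[0,\infty].$$
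*Then $\Pi_n(\bigcup_{m\in\mathcal M}U_m)\to_p1$, and the following hold.*

*(i) If $\tau<\infty$, the functions $q_{n,m}$, $m\in\mathcal M$, converge jointly in law in $L^1(\mathbb R^d)$ to*
$$u\mapsto\pi(t_m)\,\phi\big(Q_m(u)+Z_m(\tau u);\nu_mI\big).$$

*(ii) If $\tau=\infty$ and $m\in\mathcal M$, put $\bar q_m(u)=\pi(t_m)\,\phi(Q_m(u);(1+\theta)\nu_mI)$. Then $\int_Aq_{n,m}\to_p\int_A\bar q_m$ for every Borel set $A$. However, $\|q_{n,m}-\bar q_m\|_1$ converges in probability to a positive constant.*

**Remark 2.** Under A3 we have $\tau=\lim\kappa_h$, and the bias condition $a_h/h=o(s_h)$ is automatic when $\tau>0$. At the threshold, the limit is random and not normal. Below it, a normal mixture reappears as a weak limit only. Its components are centered at the true points $t_m$, and their variances are inflated by the factor $1+\theta$.

**Remark 3.** In the setting of Theorem 3, the flattest stationary points take all the mass, whether or not they are extrema. For $d=1$, $Q_m(u)=cu^J$ and $\tau=0$, the limiting density is proportional to $\exp\{-(cu^J+Z)^2/(2\nu_m)\}$, where $Z\sim N(0,\theta\nu_m)$. At an inflection point with $J=2$, it has two modes with probability $1/2$.

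### 3.4 Point and interval estimation

Let $F_d$ be the $\chi^2_d$ distribution function, and define the ellipsoids
$$C_m(x)=\{t:(t-\hat t_m)^T\hat\Sigma_m^{-1}(t-\hat t_m)\le x\}.$$

**Theorem 4.** *Suppose that A1–A3 and B hold, that $f_0\in C^\beta$ with $2<\beta\le\alpha$, that $\hat\sigma\to_p\sigma$, and that $h$ is deterministic.*

*(i) If $h\asymp n^{-1/(2\beta+d)}$, then $|\hat t_m-t_m|=O_p(n^{-(\beta-1)/(2\beta+d)})$. For every $L_n\to\infty$,*
$$\Pi_n\big(\min_m|t-t_m|>L_nn^{-(\beta-1)/(2\beta+d)}\big)\to_p0.$$

*(ii) If $nh^{d+4}\to\infty$ and $nh^{2\beta+d}\to0$, the vectors $\hat\Sigma_m^{-1/2}(\hat t_m-t_m)$ converge jointly in law to independent $N(0,\theta I)$ vectors. For $x>0$,*
$$\Pi_n\Big(\bigcup_mC_m(x)\Big)\to_pF_d(x),\qquad \Pr\{t_m\in C_m(x)\text{ for all }m\}\to F_d(x/\theta)^M.$$

Thus $x=\theta F_d^{-1}\{(1-\alpha_0)^{1/\hat M}\}$ gives simultaneous coverage tending to $1-\alpha_0$. This requires no knowledge of $M$ or $p$. Because $\theta<1$, each unadjusted credible ellipsoid is conservative for its own point. Yang et al. (2017) found the corresponding effect for function values.

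### 3.5 Application to general GP kernels

Let $f_\lambda$ minimize $P(f_0-v)^2+\lambda\|v\|_{\mathbb H}^2$ over $v\in\mathbb H$.

**Theorem 5.** *Suppose that A1–A3 hold, $K\in C^6(\mathcal X\times\mathcal X)$, $P$ is arbitrary and $\sigma$ is known. Let $\lambda\le1$ be deterministic with $n\lambda^3/(\log n)^2\to\infty$. Assume that the first and second derivatives of $f_\lambda$ converge uniformly to those of $f_0$. Then $\Pr(\hat M=M)\to1$, $\hat t_m\to_pt_m$, $\hat H_m\to_pH_m$, and*
$$\|\Pi_n-\hat G_n\|_{TV}\to_p0.$$
*If $\pi$ is Lipschitz, this distance is $O_p\{(n\lambda^3)^{-1/2}\}$.*

**Remark 4.** The hypotheses of Theorem 2 of Li et al. (2024) imply those of Theorem 5, provided that $f_0$ has no stationary points in $T$ besides its interior extrema. Their part (i), at every $z\notin\{t_1,\dots,t_M\}$, then follows. Two corrections to their statement are needed.

First, they allow arbitrary stationary points that are not extrema, and this is not possible. Take $d=1$, uniform $P$ and $\pi$, and
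$$f_0(x)=2\sin2\pi x+\sin4\pi x,\qquad K(x,x')=\sum_{j\ge0}\mu_j\cos2\pi j(x-x'),$$
where $\mu_j\asymp(1+j)^{-10}$ and $\mu_1=\mu_2$. This falls under their Theorem 4, and the interior extrema are $1/6$ and $5/6$. We show in Section A.10 that, for their range of $\lambda$, the posterior concentrates at the inflection point $1/2$.

Second, their part (ii) centers each component at $\hat t_m-b_n$. There $b_n=n^{-\beta_0}\log n$ and $\lambda\ge n^{-1/2+\beta_0}$, with $1/4<\beta_0<1/2$. The components of $\hat G_n$ have standard deviation $O_p\{(n\lambda)^{-1/2}\}=o_p(b_n)$, so the shift $b_n$ must be removed.

## 4 Discussion

We have determined how much smoothing the encompassing Matérn posterior needs in order to be a normal mixture in total variation. Empirical Bayes supplies enough for every function satisfying A1–A3.

Some questions remain. Exact coverage is proved for deterministic undersmoothing, and we make no coverage claim for the empirical Bayes bandwidth. The length scale and smoothness of the kernel are held fixed. For $d\ge3$, the Matérn results assume that $\pi$ vanishes near the boundary, because our sharp bias bound is an interior estimate.

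---

# Supplementary material

## A Proofs

### A.1 Proof of Proposition 1

Under the unconstrained prior and given $X$, the vector $(y,\nabla f(t))$ is nondegenerate Gaussian. Factor its density in both orders and evaluate at $\nabla f(t)=0$. The likelihood of $t$ then equals the unconstrained marginal density of $y$ times
$$\frac{\phi(\nabla\hat f(t);V(t))}{\phi(0;\sigma^2(n\lambda)^{-1}\Gamma(t))}.$$
Multiplying by $\pi(t)$ gives the result. ∎

### A.2 Proof of Lemma 1

The second inequality follows from the first when $|t-t'|>h$, so assume $|t-t'|\le h$. Since $\ell/h\to0$, both points lie in a cube $\mathcal C\subset\mathcal X$ that is a union of cells and has side between $2h$ and $3h$.

Write $v=v_1+v_2$, where the Fourier transform of $v_1$ is $\mathcal Fv\cdot\mathbf 1\{|\xi|\le1/h\}$. Fix an integer $j>\alpha$. The Cauchy–Schwarz inequality gives
$$\int_{|\xi|\le1/h}|h\xi|^j|\mathcal Fv|+\int_{|\xi|>1/h}|h\xi|^{2+\gamma}|\mathcal Fv|\lesssim h^{\alpha-d/2}\|v\|_{\mathbb H}\le h^{-d/2}\|v\|_n.$$
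Let $w$ be the Taylor polynomial of $v_1$ at $t$ of degree $j-1$. After $\mathcal C$ is dilated to the unit cube, the display shows that $v-w$ has $C^{2+\gamma}$ norm $O(h^{-d/2}\|v\|_n)$.

All norms on polynomials of degree below $j$ are equivalent. Hence $\sup_{\mathcal C}|\nabla w|\lesssim h^{-1}\sup_{\mathcal C}|w|$, and $|w|\ge\frac12\sup_{\mathcal C}|w|$ on a subcube with side of order $h$. On $A_n$, both this subcube and $\mathcal C$ have $P_n$-mass of order $h^d$. Therefore
$$\sup_{\mathcal C}w^2\lesssim h^{-d}P_n(w^2\mathbf 1_{\mathcal C})\lesssim h^{-d}P_nv^2+\sup_{\mathcal C}(v-w)^2\lesssim h^{-d}\|v\|_n^2.$$
So the dilated $w$, and with it the dilated $v$, has $C^{2+\gamma}$ norm $O(h^{-d/2}\|v\|_n)$. This proves both inequalities. By (2), it also proves the upper bounds on the variances.

For the lower bound, take a unit vector $z$ and a smooth compactly supported $\psi$ with $\psi(0)=1$. Put $v(x)=h^{-1}z^T(x-t)\,\psi((x-t)/h)$. Then $z^T\nabla v(t)=1/h$ and $\|v\|_n^2\lesssim h^d$. By (2), $z^TV(t)z\gtrsim s_h^2$. ∎

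### A.3 Proof of Lemma 2

**Step 1: the equivalent kernel.** For $|k|\le2$, put $\tilde r_{k,t}(x)=h^{-d-|k|}\mathcal K_k((t-x)/h)$, where
$$\mathcal K_k(z)=(2\pi)^{-d}\int\frac{(i\xi)^ke^{i\xi\cdot z}}{p(t)+(h^2+|\xi|^2)^\alpha}\,d\xi.$$
This is a real function in $\mathbb H$. By Plancherel's formula,
$$p(t)\int_{\mathbb R^d}v\,\tilde r_{k,t}+\lambda\langle v,\tilde r_{k,t}\rangle_{\mathbb H}=\partial^kv(t),\qquad v\in\mathbb H.\tag{6}$$

Choose an integer $N$ with $d+\alpha+1\le N<d+2\alpha$. Derivatives of order $j$ of $(h^2+|\xi|^2)^\alpha$ are $O\{(h^2+|\xi|^2)^{\alpha-j/2}\}$. So, for $|k|\le3$, all derivatives of order at most $N$ of $\xi^k/\{p(t)+(h^2+|\xi|^2)^\alpha\}$ are $O(1+|\xi|^{2\alpha-N})$ for $|\xi|\le1$ and $O(|\xi|^{3-2\alpha})$ for $|\xi|>1$. These bounds are integrable and free of $h$. Integration by parts yields
$$h^{|k|}\{|\tilde r_{k,t}(x)|+h|\nabla\tilde r_{k,t}(x)|\}\lesssim\Psi(x):=h^{-d}(1+|x-t|/h)^{-N}.\tag{7}$$
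The function $\Psi$ varies by a bounded factor on each cell $D$, so $P_n(\Psi\mathbf 1_D)\lesssim\int_D\Psi$.

**Step 2: comparison with the design.** Let $\varrho=\{\log(1/h)\}^{-2}$, and suppose that $B(t,2\varrho)\subset\mathcal X$. We claim that
$$h^{|k|}\,|\partial^kv(t)-\langle v,\tilde r_{k,t}\rangle_n|\le o(1)\sup_{B(t,2\varrho)}(|v|+h|\nabla v|)+h^{\alpha+1/2}\|v\|_{\mathbb H},\tag{8}$$
uniformly in such $t$ and in $v\in\mathbb H$.

By (6), the left side equals $|p(t)\int F-P_nF|$, where $F=h^{|k|}v\,\tilde r_{k,t}$. Denote the supremum in (8) by $\Lambda$. A cell $D$ that meets $B(t,\varrho)$ lies in $B(t,2\varrho)$, and on it $|F|+h|\nabla F|\lesssim\Lambda\Psi$. Comparing $F$ with a constant on $D$ gives
$$\Big|p(t)\int_DF-P_n(F\mathbf 1_D)\Big|\lesssim\Lambda\int_D\Psi(x)\Big\{\frac\ell h+\frac1{\log n}+|p(x)-p(t)|\Big\}dx.$$
The sum over these cells is $o(1)\Lambda$, because $p$ is uniformly continuous. The rest of $\mathbb R^d$ contributes at most a constant times
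$$\|v\|_\infty\int_{|x-t|>\varrho}\Psi\lesssim(h/\varrho)^{\alpha+1}\|v\|_{\mathbb H}.$$
This proves (8).

**Step 3: proof of (i).** In (8), apply Lemma 1 and the bound $\|v\|_{\mathbb H}\le h^{-\alpha}\|v\|_n$. Taking the supremum over $\|v\|_n\le1$ gives
$$\|r_{k,t}-\tilde r_{k,t}\|_n=o(h^{-|k|-d/2}).$$
Lemma 1 also gives $\|r_{k,t}\|_n\lesssim h^{-|k|-d/2}$. By (6),
$$p(t)\int v\,\tilde r_{k,t}-P_n(v\,\tilde r_{k,t})=\langle v,r_{k,t}-\tilde r_{k,t}\rangle_n.$$
Use these three facts, the last with $v=\tilde r_{k',t'}$, to obtain
$$\langle r_{k,t},r_{k',t}\rangle_n=\partial^k\tilde r_{k',t}(t)+o(h^{-|k|-|k'|-d}),$$
$$P_n(r_{k,t}r_{k',t'})=p(t)\int\tilde r_{k,t}\,\tilde r_{k',t'}+o(h^{-|k|-|k'|-d}).$$
Write the main terms as Fourier integrals, using Plancherel's formula for the second. By dominated convergence, $(h^2+|\xi|^2)^\alpha$ may be replaced by $|\xi|^{2\alpha}$, uniformly in $t$ and $t'$. The cases $|k|=|k'|=1$ and $k=k'=0$ give (i).

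**Step 4: a smooth approximation of $f_0$.** Let $\psi$ be a real Schwartz function whose Fourier transform equals $1$ on $|\xi|\le1$ and $0$ on $|\xi|\ge2$. Let $g_h$ be the convolution of $f_0$ with $h^{-d}\psi(\cdot/h)$. We claim that, for $|k|\le2$,
$$h^{|k|}\|\partial^k(g_h-f_0)\|_\infty+\lambda\|(1-\Delta)^\alpha g_h\|_\infty\lesssim a_h,\qquad h^\alpha\|g_h\|_{\mathbb H}\lesssim a_h\log(1/h),\tag{9}$$
and that $h^\alpha\|g_h\|_{\mathbb H}=o(h^2)$.

Suppose first that $f_0\in C^\beta$. All moments of $\psi$ of positive order vanish, and $f_0$ has compact support. So Taylor's formula bounds $\partial^k(g_h-f_0)$ by $Ch^{\beta-|k|}$ in both $L^\infty$ and $L^2$.

For $u\le1$, the Fourier transform of $g_u-g_{2u}$ is supported in $1/(2u)\le|\xi|\le2/u$. Bernstein's inequality for band-limited functions gives
$$\|(1-\Delta)^\alpha(g_u-g_{2u})\|_\infty\lesssim u^{\beta-2\alpha},\qquad \|g_u-g_{2u}\|_{\mathbb H}\lesssim u^{\beta-\alpha}.$$
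Summing over $u=2^jh\le1$, we get
$$\lambda\|(1-\Delta)^\alpha g_h\|_\infty\lesssim h^{2\alpha}+\sum_j2^{-2j\alpha}(2^jh)^\beta,\qquad h^\alpha\|g_h\|_{\mathbb H}\lesssim h^\alpha+\sum_j2^{-j\alpha}(2^jh)^\beta.$$
This proves the claim with $a_h=h^\beta$.

Under A1 alone, the same argument applies with $u^\beta$ replaced by $u^2\delta(u)$, where $\delta$ is bounded and $\delta(u)\to0$ as $u\to0$. Since $\alpha>2$, dominated convergence shows that all left sides in (9) are $o(h^2)$. We take $a_h$ to be their sum.

**Step 5: proof of (ii).** Put $e=\bar f-g_h$. Since $\langle\bar f,v\rangle_n=P_n(f_0v)$,
$$\langle e,v\rangle_n=P_n\{(f_0-g_h)v\}-\lambda\langle g_h,v\rangle_{\mathbb H}.\tag{10}$$
Taking $v=e$ gives $\|e\|_n\le\|f_0-g_h\|_\infty+h^\alpha\|g_h\|_{\mathbb H}$. Hence
$$\|e\|_n=o(h^2),\qquad \|e\|_{\mathbb H}\lesssim a_hh^{-\alpha}\log(1/h).$$
Next take $v=\tilde r_{k,t}$ in (10), and write $\langle g_h,v\rangle_{\mathbb H}=\int v\,(1-\Delta)^\alpha g_h$. By (7) and (9), $h^{|k|}|\langle e,\tilde r_{k,t}\rangle_n|\lesssim a_h$. So (8) gives
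$$h^{|k|}|\partial^ke(t)|\le Ca_h+o(1)\sup_{B(t,2\varrho)}(|e|+h|\nabla e|).\tag{11}$$

Let $\Lambda_j$ be the supremum of $|e|+h|\nabla e|$ over $[2j\varrho,1-2j\varrho]^d$. By (11), $\Lambda_{j+1}\le Ca_h+\Lambda_j/2$. By Sobolev embedding, $\Lambda_0\lesssim\|e\|_{\mathbb H}\lesssim a_hh^{-\alpha-1}$. For $j=\lceil(\alpha+1)\log_2(1/h)\rceil$ we therefore have $\Lambda_j\lesssim a_h$, while $j\varrho\to0$. One more application of (11) covers $|k|=2$. Together with (9), this proves the interior bound.

For $d\ge3$, the interior bound applies on $T$. For $d\le2$, Lemma 1 gives $\sup_{\mathcal X}|\nabla e|\lesssim h^{-1-d/2}\|e\|_n=o(1)$. In both cases $\sup_T|\nabla(\bar f-f_0)|\to0$. ∎

### A.4 Proof of Lemma 3

Let $r$ and $r'$ represent the same functional at regularization values $\lambda$ and $\lambda'$. Then $\langle r-r',v\rangle_{n,\lambda}=(\lambda'-\lambda)\langle r',v\rangle_{\mathbb H}$, so
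$$\|r-r'\|_{n,\lambda}\le|\lambda-\lambda'|(\lambda\lambda')^{-1/2}\|r'\|_{n,\lambda'}.$$

Fix $h_0\in I_n$, and let $h$ range over $[h_0,2h_0]\cap I_n$. Given $X$, consider the Gaussian process
$$(t,h)\mapsto(nh_0^{d+2|k|})^{1/2}\,\partial^k\zeta(t).$$
By (1), Lemma 1 and the last inequality, its variance is bounded. Its increments have standard deviation at most $C\{(|t-t'|/h_0)^\gamma+|h-h'|/h_0\}$.

Restrict to $|t-t_0|\le2^{j+1}h_0$, where $j\ge0$. The covering number at level $\delta\le1$ is at most $C2^{jd}\delta^{-1-d/\gamma}$. Dudley's entropy bound shows that the expected supremum of the absolute value of the process is $O(\sqrt{1+j})$.

For the Hessian term, take $|k|=2$ and $j=0$, which gives $O(\kappa_{h_0})$. For the gradient term, summing over dyadic shells around $t_0$ gives
$$C\sum_{j\ge0}\frac{s_{h_0}\sqrt{1+j}}{2^jh_0}\lesssim\kappa_{h_0}.$$
Finally sum over $h_0=2^ih_1$, $i\ge0$. The terms $\kappa_{h_0}$ decrease geometrically. ∎

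### A.5 Proof of Theorem 1

Constants in this proof depend only on $c$ and $d$. Letting $t\to\hat t_m$ in the lower bound for $|\nabla\hat f|$ shows that $|\hat H_mx|\ge c|x|$ for all $x$. Hence $\hat w_m\asymp1$. Put $V_m=V(\hat t_m)$ and
$$q_m(t)=\pi_K(\hat t_m)\,\phi\big(\hat H_m(t-\hat t_m);V_m\big).$$
This is $\hat w_m$ times the density of $N(\hat t_m,\hat\Sigma_m)$.

**Step 1: inside $B_m$.** Write
$$x=t-\hat t_m,\qquad u=V_m^{-1/2}\hat H_mx,\qquad a=V_m^{-1/2}\nabla\hat f(t),\qquad A=V_m^{-1/2}V(t)V_m^{-1/2}.$$
Then $|x|/\bar s\le\min(R,|u|/c)$, and
$$q(t)\,dt=\hat w_m\frac{\pi_K(t)}{\pi_K(\hat t_m)}\phi(a;A)\,du,\qquad q_m(t)\,dt=\hat w_m\phi(u;I)\,du.$$

Dividing the segment from $\hat t_m$ to $t$ into pieces of length at most $\bar s$ gives $\|F(t)-F(\hat t_m)\|\le(1+|x|/\bar s)\,\omega(F)$ for any $F$. With $F=\nabla^2\hat f$, Taylor's formula yields
$$|a-u|\le\eta\,(|x|/\bar s)(1+|x|/\bar s).$$
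Thus $|a-u|\le|u|/2$ and $|a-u|\lesssim\eta(1+|u|)^2$.

For a unit vector $z$, the number $(z^TAz)^{1/2}$ is the posterior standard deviation of $z^TV_m^{-1/2}\nabla f(t)$. It equals $1$ at $t=\hat t_m$. By (2), the triangle inequality and the mean value theorem,
$$|(z^TAz)^{1/2}-1|\le\rho|x|/\underline s\le\eta|x|/\bar s\le1/4.$$
So the eigenvalues of $A$ lie in $[1/2,2]$, and $\|A-I\|\lesssim\eta|u|$.

Along the segment from $(u,I)$ to $(a,A)$, the vector has length between $|u|/2$ and $3|u|/2$, and the matrix has eigenvalues in $[1/2,2]$. Differentiating $\phi$ along this segment gives
$$|\phi(a;A)-\phi(u;I)|\lesssim\eta(1+|u|)^3e^{-|u|^2/16}.$$
Also $\phi(a;A)\lesssim e^{-|u|^2/16}$ and $|\pi_K(t)/\pi_K(\hat t_m)-1|\lesssim(1+|u|)\,\omega(\pi_K)$. Integrating in $u$,
$$\int_{B_m}|q-q_m|\lesssim\eta+\omega(\pi_K).$$

**Step 2: outside the balls.** At a point of $T\setminus\bigcup B_m$ whose nearest stationary point of $\hat f$ is $\hat t_m$,
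$$q(t)\lesssim\underline s^{-d}\exp\{-c^2|t-\hat t_m|^2/(2\bar s^2)\}.$$
The same bound holds for $q_m$ everywhere. Its integral over the complement of $B_m$ is $O(\chi^de^{-c^2R^2/4})$.

**Step 3: normalization.** Let $\tilde q=\sum_mq_m$. Steps 1 and 2 give
$$\|q-\tilde q\|_1\lesssim\hat M\{\eta+\omega(\pi_K)+\chi^de^{-c^2R^2/4}\}.$$
Since $\|\tilde q\|_1\asymp\hat M$ and $\|\Pi_n-\hat G_n\|_{TV}\le\|q-\tilde q\|_1/\|\tilde q\|_1$, the theorem follows. ∎

### A.6 Proof of Theorem 2

We begin with a deterministic lemma. For $h>0$, define
$$\delta(h)=\max_m\Big\{\sup_{t\in U_m}\frac{|\nabla(\hat f-f_0)(t)|}{h+|t-t_m|}+\sup_{B(t_m,h)}\|\nabla^2(\hat f-f_0)\|\Big\}.$$

**Lemma 4.** *Under A1–A3, there are constants $c,\delta_0>0$ with the following property. If $h$, $\delta(h)$ and $\sup_T|\nabla(\hat f-f_0)|$ are all at most $\delta_0$, then $\hat M=M$ and*
$$|\hat t_m-t_m|\lesssim h\,\delta(h),\qquad |\nabla\hat f(t)|\ge c\min_m|t-\hat t_m|\quad\text{on }T.$$

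*Proof.* For small $\delta_0$, the map $t\mapsto t-H_m^{-1}\nabla\hat f(t)$ is $\frac12$-Lipschitz on $B(t_m,h)$ and moves $t_m$ by $O(h\,\delta(h))$. It therefore maps this ball into itself and has a unique fixed point $\hat t_m$ there, with $|\hat t_m-t_m|\lesssim h\,\delta(h)$. The Lipschitz bound also gives $|H_m^{-1}\nabla\hat f(t)|\ge|t-\hat t_m|/2$ on the ball.

On $U_m$ we have $|\nabla f_0(t)|\ge c_1|t-t_m|$ for some $c_1>0$. So on $U_m\setminus B(t_m,h)$,
$$|\nabla\hat f(t)|\ge(c_1-2\delta_0)|t-t_m|\ge\tfrac12(c_1-2\delta_0)|t-\hat t_m|.$$
On the rest of $T$, $|\nabla f_0|$ is bounded away from zero, and hence so is $|\nabla\hat f|$. ∎

#### A.6.1 Proof of (i) and (iii)

By (4), there are deterministic $h_1\le\bar h_n\to0$ with $\kappa_{h_1}\to0$ and $\Pr(h_1\le\hat h\le\bar h_n)\to1$. Write $h=\hat h$. Lemmas 2(ii) and 3 are uniform over this interval, so
$$\delta(h)\to_p0,\qquad \sup_T|\nabla(\hat f-f_0)|\to_p0.$$
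Lemma 4 now gives the assertions about $\hat M$, $\hat t_m$ and $\hat H_m$.

Replacing $\sigma$ by $\hat\sigma$ leaves $\hat f$ unchanged and multiplies posterior covariances by $\hat\sigma^2/\sigma^2$. By Lemma 1, with probability tending to one, we may take $\underline s\asymp\bar s\asymp s_h$ and $\rho\lesssim\kappa_h$ in Theorem 1. Let $\omega_0$ be the modulus of continuity of $\nabla^2f_0$, and set
$$\eta'=\kappa_h+\delta(h)+\omega_0(\bar s)\to_p0,\qquad R=(\eta')^{-1/2}.$$
Then $R\bar s\lesssim h\kappa_h^{1/2}$. So, with probability tending to one, $B_m\subset B(t_m,h)$, and hence $\omega(\nabla^2\hat f)\le2\delta(h)+\omega_0(\bar s)$. It follows that $\eta\lesssim\eta'$ and $\eta R\to_p0$. Theorem 1 applies and gives
$$\|\Pi_n-\hat G_n\|_{TV}\lesssim\eta'+\omega(\pi)\to_p0.\tag{12}$$

By Lemma 2(i), $s_h^{-2}\hat\Sigma_m\to_p\nu_mH_m^{-2}$. The normalized weights converge to $\pi_m$. Total variation is affine invariant, and $A\mapsto N(0,A)$ is continuous in total variation at nonsingular $A$. This proves (5).

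Under the conditions of (iii), Lemmas 2 and 3 give $\delta(h)=O_p(\kappa_h+h^{\beta-2})$. Also $\omega(\pi)\lesssim s_h$ and $\omega_0(\bar s)\lesssim s_h^{\min(\beta-2,1)}$. Since $s_h\le\min(h,\kappa_h)$ for large $n$, (12) gives the stated rate.

#### A.6.2 Proof of (ii)

Let $\mathbf K=(K(X_i,X_j))_{i,j}$, $\ S=\mathbf K(\mathbf K+n\lambda I)^{-1}$ and $\mathbf f=(f_0(X_i))_i$. The marginal law of $y$ is $N(0,\sigma^2(I-S)^{-1})$. For given $\lambda$, the maximizing variance is $\hat\sigma_\lambda^2=y^T(I-S)y/n$. Thus $\hat\lambda=\hat h^{2\alpha}$ minimizes
$$L(\lambda)=n\log\hat\sigma_\lambda^2-\log\det(I-S).$$
Since $\lambda\,\partial_\lambda(I-S)=S-S^2$,
$$\lambda L'(\lambda)=\hat\sigma_\lambda^{-2}\,y^T(S-S^2)y-\operatorname{tr}S.\tag{13}$$

**Step 1: estimates uniform over $I_n$.** We have
$$\sigma^2\operatorname{tr}S=\sum_i\mathrm{Var}\{f(X_i)\mid X,y\},\qquad \sigma^2\operatorname{tr}S^2=\sum_i\mathrm{Var}\{\zeta(X_i)\mid X\}.$$
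On $A_n$, a fixed positive fraction of the design lies in $[1/4,3/4]^d$. Lemmas 1 and 2(i) therefore give
$$h^{-d}\lesssim\operatorname{tr}S^2\le\operatorname{tr}S\lesssim h^{-d}.\tag{14}$$
Taking $v=g_h$ from Section A.3 gives
$$\mathbf f^T(I-S)\mathbf f=n\min_{v\in\mathbb H}\{P_n(f_0-v)^2+\lambda\|v\|_{\mathbb H}^2\}=o(nh^4).\tag{15}$$
Next, uniformly over $I_n$,
$$\epsilon^TS^j\epsilon=\sigma^2\operatorname{tr}S^j+o_p(h^{-d}),\qquad j=1,2.\tag{16}$$
To see this, fix $b>0$ and take a geometric grid of values of $\lambda$ with ratio $1+b$. By (14) and Chebyshev's inequality, a deviation larger than $bh^{-d}$ at a grid point has conditional probability $O(h^d/b^2)$. These probabilities sum to $o(1)$. Between neighboring grid points, the eigenvectors of $S^j$ are fixed and each eigenvalue changes by a factor of at most $(1+b)^j$. So the deviation is $O(bh^{-d})$ throughout $I_n$ with probability tending to one. As $b$ is arbitrary, (16) follows.

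By (14)–(16) and the Cauchy–Schwarz inequality, $\hat\sigma_\lambda^2\to_p\sigma^2$ uniformly over $I_n$.

**Step 2: $n\hat h^{d+4}\to_p\infty$.** Fix $A>0$ and take $\bar h_n=An^{-1/(d+4)}$. On $I_n$, the right side of (15) is then $o(h^{-d})$. Since $0\preceq S-S^2\preceq I-S$, equations (13)–(16) and the Cauchy–Schwarz inequality give
$$\lambda L'(\lambda)=-\operatorname{tr}S^2+o_p(h^{-d}),$$
uniformly over $I_n$. By (14), $L$ is strictly decreasing on this range with probability tending to one. Hence $\Pr(\hat h\ge An^{-1/(d+4)})\to1$ for every $A$.

**Step 3: $\hat h\to_p0$.** Put $K_0=K(0,0)$, so that $\operatorname{tr}\mathbf K=nK_0$. Then
$$0\le\operatorname{tr}S\le-\log\det(I-S)\le K_0/\lambda,\qquad I-S\succeq\frac\lambda{\lambda+K_0}I.$$
The value $\lambda=n^{-1/2}$ is in the search range, and Step 1 gives $L(n^{-1/2})/n\to_p\log\sigma^2$.

Now fix $\lambda_0>0$. Since $\hat\sigma_\lambda^2$ increases with $\lambda$, we have $L(\lambda)/n\ge\log\hat\sigma_{\lambda_0}^2$ for all $\lambda\ge\lambda_0$. The cross term $\mathbf f^T(I-S)\epsilon/n$ has variance $O(1/n)$, so
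$$\hat\sigma_{\lambda_0}^2\ge\sigma^2+\frac{\lambda_0}{\lambda_0+K_0}Pf_0^2+o_p(1).$$
By A3, $Pf_0^2>0$. Hence $\Pr(\hat\lambda\ge\lambda_0)\to0$.

Finally, choose $\bar h_n\to0$ with $\Pr(\hat h\le\bar h_n)\to1$. Step 1 then gives $\hat\sigma\to_p\sigma$.

#### A.6.3 Proof of (iv)

We use Theorem 3, whose proof does not rely on Theorem 2. Pass to a subsequence on which $\kappa_h\to\tau\in(0,\infty]$. Then $a_h/h=o(h)=o(s_h)$, so Theorem 3 applies with $J=1$. By affine invariance, it suffices to consider the law $\mu_n$ with density proportional to $q_{n,m}$.

**Case 1: $\tau<\infty$.** The normal laws form a closed set in total variation, and the distance to this set is continuous. So it suffices to show that the limit in Theorem 3(i) is almost surely not proportional to a normal density.

If it were, $|H_mu+Z_m(\tau u)|^2$ would be a quadratic polynomial in $u$. Its third difference at $u=0,z,2z,3z$ would then vanish, where $z$ is a fixed unit vector. This difference is a nonzero polynomial in the Gaussian vector $(Z_m(j\tau z))_{j=0}^3$.

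That vector is nondegenerate. Indeed, the variance of $\sum_jc_j^TZ_m(j\tau z)$ is the integral of $|\sum_j(c_j\cdot\xi)e^{ij\tau z\cdot\xi}|^2$ against a positive density. It vanishes only if every $c_j=0$. A nonzero polynomial in a nondegenerate Gaussian vector is almost surely nonzero, which settles this case.

**Case 2: $\tau=\infty$.** Let $\mu=N(0,(1+\theta)\nu_mH_m^{-2})$. By Theorem 3(ii), $\mu_n\to\mu$ weakly in probability, while $\|\mu_n-\mu\|_{TV}$ tends in probability to a positive constant.

Suppose that the distance from $\mu_n$ to the normal laws tended to zero in probability. Along a further subsequence, all three convergences would hold almost surely. The approximating normal laws would then converge weakly to $\mu$. Their means and covariances would converge, so they would converge to $\mu$ in total variation. This forces $\|\mu_n-\mu\|_{TV}\to0$, a contradiction. ∎

### A.7 Proof of Theorem 3

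It suffices to argue conditionally on an arbitrary sequence of designs in $A_n$. Write $s=s_h$. Since $s\to0$, we have $h\ge n^{-1/(d+2)}$ for large $n$, so Lemmas 1 and 2 apply.

**Step 1: tails.** On $U_m$, Assumption A3′ and Lemma 2(ii) give $|\nabla\bar f(t)|\ge c|t-t_m|^{J_m}-o(s)$. On the rest of $T$, $|\nabla\bar f|\ge c$. By (3) and Lemma 1, for some $c'>0$,
$$E\,q_{n,m}(u)\lesssim e^{-c'|u|^{2J_m}},\qquad E\int_{T\setminus\bigcup U_m}s^dq\lesssim e^{-c'/s^2}.\tag{17}$$
The proposed limit in (i) has expectation $\bar q_m$, which is integrable. It is therefore enough to prove (i) and (ii) with $u$ restricted to an arbitrary fixed ball $B$.

**Step 2: local form.** For $m\in\mathcal M$, put $Y_{n,m}(u)=s^{-1}\nabla\zeta(t_m+s^{1/J}u)$. The function $\phi(y;A)$ is bounded and uniformly continuous for $y\in\mathbb R^d$ and $A$ near $\nu_mI$. By Lemma 2 and A3′,
$$q_{n,m}(u)=\pi(t_m)\,\phi\big(Q_m(u)+Y_{n,m}(u);\nu_mI\big)+o(1),\tag{18}$$
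uniformly over $u\in B$ and over the errors.

**Step 3: $\tau<\infty$.** By Lemma 2(i), the covariance of $Y_{n,m}$ converges to that of $Z_m(\tau\,\cdot)$. Cross-covariances between different $m$ tend to zero by the Riemann–Lebesgue lemma. Lemma 1 gives
$$E|Y_{n,m}(u)-Y_{n,m}(u')|^2\lesssim|u-u'|^{2\gamma}.$$
The fields are Gaussian, so Kolmogorov's criterion gives tightness in $C(B)$. They therefore converge jointly in law in $C(B)$. Equation (18) and the continuous mapping theorem prove (i).

**Step 4: $\tau=\infty$.** Let $u\ne u'$. By Lemma 2(i) and the Riemann–Lebesgue lemma, $(Y_{n,m}(u),Y_{n,m}(u'))$ converges in law to two independent copies of $Z\sim N(0,\theta\nu_mI)$. Let $F(u,y)$ be bounded, measurable and continuous in $y$. Dominated convergence applied to the first two moments gives
$$\int_BF(u,Y_{n,m}(u))\,du\to_p\int_BE\,F(u,Z)\,du.$$
Put $F_0(u,y)=\pi(t_m)\phi(Q_m(u)+y;\nu_mI)$, so that $E\,F_0(u,Z)=\bar q_m(u)$. The choice $F=\mathbf 1_A(u)F_0$ proves the first claim of (ii). The choice $F=|F_0-\bar q_m|$, together with Step 1, gives
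$$\|q_{n,m}-\bar q_m\|_1\to_p\int E|F_0(u,Z)-\bar q_m(u)|\,du.$$
This limit is positive because $Z$ is nondegenerate.

**Step 5: masses.** For $m\in\mathcal M$, $\|q_{n,m}\|_1$ converges in law to an almost surely positive limit. For $m\notin\mathcal M$, it is $O_p(1)$ by (17), and $s^{d/J_m}=o(s^{d/J})$. With the second bound in (17), this shows that $\Pi_n(\bigcup_{m\in\mathcal M}U_m)\to_p1$. ∎

### A.8 Proof of Theorem 4

Condition (4) holds in both parts. By Section A.6.1, $\nabla^2\hat f\to_pH_m$ uniformly on $B(t_m,h)$, and this ball contains $\hat t_m$ with probability tending to one. Expanding $\nabla\hat f(\hat t_m)=0$ around $t_m$ and using Lemma 2(ii),
$$\hat t_m-t_m=-\{H_m^{-1}+o_p(1)\}\{\nabla\zeta(t_m)+O_p(h^{\beta-1})\}.$$
By Lemma 2(i), the vectors $s_h^{-1}\nabla\zeta(t_m)$ converge jointly in law to independent $N(0,\theta\nu_mI)$ vectors. Also $h^{\beta-1}/s_h=(nh^{2\beta+d})^{1/2}$.

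In (i), this ratio is bounded and $s_h\asymp n^{-(\beta-1)/(2\beta+d)}$. This gives the rate for $\hat t_m$, and (5) gives the posterior rate.

In (ii), the ratio tends to zero and $s_h^{-2}\hat\Sigma_m\to_p\nu_mH_m^{-2}$. Slutsky's lemma gives the joint limit, and hence the coverage. Each component of $\hat G_n$ assigns mass $F_d(x)$ to its own ellipsoid and mass $o_p(1)$ to the others. Theorem 2(i) then gives the posterior probability. ∎

### A.9 Proof of Theorem 5

Since $K\in C^6$, the space $\mathbb H$ embeds continuously in $C^3(\mathcal X)$ (Zhou, 2008). Following Smale and Zhou (2007), write
$$\langle\hat f-f_\lambda,v\rangle_n=\langle\Xi,v\rangle_{\mathbb H},\qquad \Xi=\frac1n\sum_i\{y_i-f_\lambda(X_i)\}K(X_i,\cdot)-\lambda f_\lambda.$$
The normal equation for $f_\lambda$ shows that $\Xi$ is a centered i.i.d. average. As $P(f_0-f_\lambda)^2\le Pf_0^2$, we have $E\|\Xi\|_{\mathbb H}^2\lesssim1/n$. Taking $v=\hat f-f_\lambda$ gives
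$$\|\hat f-f_\lambda\|_{\mathbb H}\le\|\Xi\|_{\mathbb H}/\lambda=o_p(1).$$
So the first and second derivatives of $\hat f$ are uniformly consistent. Apply Lemma 4 with the radius $\sup_{\mathcal X}|\nabla(\hat f-f_0)|^{1/2}+1/n$ in place of $h$. This gives the assertions about $\hat M$, $\hat t_m$ and $\hat H_m$, and the lower bound on $|\nabla\hat f|$.

We have $\lambda\|v\|_{\mathbb H}^2\le\|v\|_n^2\lesssim\|v\|_{\mathbb H}^2$, and $\Gamma$ is uniformly positive definite. By (2), we may take
$$\underline s\asymp n^{-1/2},\qquad \bar s\asymp\rho\asymp(n\lambda)^{-1/2},\qquad \chi\asymp\lambda^{-1/2}.$$
Comparing $\hat f$ with $0$ in the ridge criterion gives $\lambda\|\hat f\|_{\mathbb H}^2\le n^{-1}\sum y_i^2$. Hence $\omega(\nabla^2\hat f)=O_p(\lambda^{-1/2}\bar s)$ and $\eta=O_p\{(n\lambda^3)^{-1/2}\}$.

Take $R=\log n$. Then $R\bar s\to0$, $\eta R\to_p0$ and $\chi^de^{-c^2R^2/4}=o(n^{-1/2})$. Finally, $\omega(\pi_K)\to0$, and $\omega(\pi_K)\lesssim\bar s$ if $\pi$ is Lipschitz. Theorem 1 completes the proof. ∎

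### A.10 Proof for the example in Remark 4

Let $\lambda\to0$ with $n\lambda^2\to\infty$. This includes the range of Li et al. (2024). We have
$$f_0'(x)=4\pi(2\cos2\pi x-1)(\cos2\pi x+1),$$
with simple zeros at $1/6$ and $5/6$ and a double zero at $1/2$. Because $\mu_1=\mu_2$, the function $f_0$ is an eigenfunction of the kernel operator. Thus $f_\lambda=c_\lambda f_0$ with $1-c_\lambda=O(\lambda)$.

A second moment bound in Hilbert–Schmidt norm gives
$$\sup_{\|v\|_{\mathbb H}\le1}|(P_n-P)v^2|=O_p(n^{-1/2})=o_p(\lambda).$$
By (2) and translation invariance on the circle, $V(t)/s^2\to_p1$ uniformly, for a deterministic $s\to0$ that does not depend on $t$. Moreover, uniformly in $v$,
$$|\langle\bar f-f_\lambda,v\rangle_n|=|(P_n-P)\{(f_0-f_\lambda)v\}|\le O_p(\sqrt{\lambda/n})\,\|v\|_n.$$
By (2) again, $\sup|\bar f'-c_\lambda f_0'|=O_p(\sqrt\lambda\,s)=o_p(s)$.

Let $D=\{t:|t-1/2|\le\sqrt s\}$. On $D$ we have $f_0'=O(s)$, so the average of $(\hat f')^2/s^2$ over $D$ is $O_p(1)$. Jensen's inequality gives
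$$\int_Dq\ge s^{-1/2}e^{-O_p(1)}\to_p\infty.$$
Outside any fixed neighborhood of $1/2$, the zeros of $f_0'$ are simple. By (3), the integral of $q$ over that set is $O_p(1)$. Hence every neighborhood of $1/2$ has posterior probability tending to one. ∎
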